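\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\UU}{\mathbb{U}^0}
\newcommand{\VM}{V^{\sf menu}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Mean-Field Limits of Incentive Stackelberg Games with Aggregate Monitoring: Subgroups, Menus, and Two Thresholds in the Leader's Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a leader who influences $N$ followers through one common action and sees only the average of their actions. Part of each follower's information may be hidden from her. We determine how the limit of her optimal cost depends on her \emph{gain} budget $L_N$, a bound on the Lipschitz constant of her strategy in the average action. The game has a single stage, conditionally i.i.d.\ observations with positive densities, a common state that the leader can learn, a compact action set for the leader, and coercive, locally Lipschitz costs of quadratic growth. Strategies may be randomized, and equilibria are optimistic and approximate. If $L_N=o(N)$, the limit is the open-loop mean-field value. If $L_N/N\to K\in(0,\infty]$ and $\log L_N=o(N)$, the limit is the value of a new mean-field problem. In it, the leader picks a closed subgroup of the action space, confines each follower to a coset, and enforces this by a periodic tariff of slope at most $K$. If $(\log L_N)/N\to\infty$, cosets give way to general closed menus. The same two thresholds govern arbitrary threat strategies when the average is measured with Gaussian noise. In a quadratic Gaussian example with a bounded penalty, the value changes at both thresholds, and uniform quantizers are optimal between them. The window $\log L_N\asymp N$ is left open.
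\end{abstract}

\section{Introduction.}

In an incentive design problem, a leader commits to a rule that makes her action depend on the actions of her followers, so that their equilibrium serves her goals. When the followers are numerous, she often has just one instrument and one measurement. A regulator may know only the total discharge into a lake, and may be able to set only a charge that is common to all firms. One firm then moves the observed average by an amount of order $1/N$, while the private circumstances of the others move it by an amount of order $1/\sqrt N$. What can the leader still achieve as $N\to\infty$?

Sanjari, Bose and Ba\c{s}ar \cite{SBB} raised this question within the control-theoretic theory of incentives \cite{HLO,Basar,CB}. Their leader sees all observations of the followers. For a quadratic Gaussian (QG) game, they showed that differentiable strategies that induce the leader's optimum exactly must have unbounded ``energy'', so that these strategies have no finite-energy mean-field limit. They then changed the game by adding a major follower. For the original game, their work leaves open whether the leader's \emph{value} has a limit, which mean-field problem describes it, and how it depends on the sensitivity that she can afford. We answer these questions, and we also allow the followers to have information that the leader lacks.

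The answer turns on arithmetic. Suppose that the regulator asks each firm to discharge a whole number of tons. Whatever the firms know privately, the total is then a whole number. A single firm that discharges $2.3$ tons is noticed, however large $N$ is, while a firm that moves from $2$ tons to $3$ is not. Our main theorem shows that, unless the leader's strategy is exponentially sensitive to the average, schemes of this type are asymptotically optimal. The reason is that the deviations she cannot detect form a group, and this group contains the differences between the actions that a typical follower uses.

The closest earlier results come from economics. Collective penalties based on a team's output go back to Holmstr\"om \cite{Holm}, and Legros and Matthews \cite{LM} exploit the fact that, with finitely many actions, output generically reveals a deviator. Levine and Pesendorfer \cite{LP} show that small players are negligible if the aggregate is observed with noise that is large relative to $1/N$. Related conclusions under individual noise or private types appear in \cite{FLP,AS}, and Sugaya and Wolitzky \cite{SW} bound incentives by the per-capita capacity of the monitoring channel. The negligibility results in \cite{LP,FLP,SW} rely on exogenous noise. In our game, the noise that hides a deviation is produced by the followers' own strategies, so the leader can shape it. A different large-population limit, in which a biased sender's information and influence vanish together, is studied in \cite{BQSS}. The mean-field literature treats individual contracts \cite{EMP}, linear-quadratic incentive strategies \cite{XS}, and convergence rates for Stackelberg differential games \cite{BHWY}. We know of no earlier work that identifies the subgroup limit or the exponential threshold.

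Our proofs borrow several ideas. The entropy argument is a finite-$N$ relative of the entropy approach \cite{KV} to the Choquet--Deny theorem \cite{CD}, and it splits mutual information among players as in \cite{SW}. The influence bound \eqref{eq:bessel} is of the kind used in \cite{FLP,AS}. Closure of lattices under addition also underlies compute-and-forward coding \cite{NG}. Our construction at exponential gain uses a simple algebraic manipulation detection code \cite{AMD}.

\subsection{Contributions.}

The following results hold under Assumptions \ref{as:info} and \ref{as:cost}, for optimistic approximate equilibria in randomized strategies. They require no convexity or monotonicity, and no symmetry of strategies.
\begin{enumerate}
\item When $L_N/N\to K\in[0,\infty]$ and $L_N$ is subexponential, we prove in Theorem \ref{th:main}(i) that the leader's value converges to that of a mean-field problem over closed subgroups and periodic tariffs. In particular, the gains $N\log N$, $N^{100}$ and $e^{\sqrt N}$ have the same limiting value.
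\item When $L_N$ is superexponential or unrestricted, we prove in Theorem \ref{th:main}(ii) that the value converges to that of a mean-field problem over menus.
\item In Corollary \ref{cor:noise}, we obtain the corresponding limits for arbitrary, possibly discontinuous, strategies based on a measurement with Gaussian noise.
\item In Theorem \ref{th:QG}, we reduce a QG game with a bounded penalty to the choice of a uniform quantizer, and show that the value changes at both thresholds. Hence, neither threshold can be moved in general.
\end{enumerate}

\section{A Stackelberg Game with Aggregate Monitoring and a Gain Budget $\mathcal P_N(L)$.}

The leader is player $0$ and the followers are players $1,\dots,N$. A common state $\omega$ has law $\PP^0$. The leader's own observation $y^0$ is a component of $\omega$. Follower $i$ observes $x^i=(y^i,\theta^i)$. The leader also sees $y^i$, but not $\theta^i$. All these variables take values in Polish spaces.

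Follower $i$ chooses $u^i\in\R^d$ through a stochastic kernel $\gamma^i(\cdot|x^i)$ with $\E|u^i|^2<\infty$. Players randomize independently. We write
\[
S=\sum_{i=1}^N u^i,\qquad \bar u=S/N .
\]
The leader observes $(y^{0:N},\bar u)$ and draws $u^0$ from a probability measure $\gamma^0(y^{0:N},\bar u)$ on a compact subset $\UU$ of a Euclidean space. The expected costs are
\[
J^0_N=\frac1N\sum_{i=1}^N\E\,c^0(\omega,x^i,u^0,u^i,\bar u),\qquad
J^i_N=\E\,c(\omega,x^i,u^0,u^i,\bar u),
\]
for Borel functions $c^0,c\ge0$. When $\theta^i$ is absent, this is the observation and partial control-sharing information structure of \cite{SBB}.

\begin{definition}[Gain]
A measurable strategy $\gamma^0$ has gain at most $L\in[0,\infty]$ if
\[
W_1\big(\gamma^0(y^{0:N},z),\gamma^0(y^{0:N},z')\big)\le L|z-z'|\qquad\text{for all }y^{0:N}\text{ and }z\ne z',
\]
where $W_1$ is the Wasserstein distance. The value $L=\infty$ imposes no restriction.
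\end{definition}

For a pure strategy, the gain is the Lipschitz constant in $z$. If the strategy is also differentiable, its energy in the sense of \cite{SBB}, the mean square of $\partial_z\gamma^0$ at equilibrium, is at most the square of its gain. We constrain the slope everywhere because approximate equilibria are insensitive to flattening a strategy very near the equilibrium path.

\begin{definition}[Stackelberg Value]
A profile $\gamma^{0:N}$ is $\epsilon$-Nash if no follower can lower her cost by more than $\epsilon$ by changing her own strategy. The optimistic value of $\mathcal P_N(L)$ is
\[
V_N(L,\epsilon)=\inf\{J^0_N:\ \gamma^{0:N}\text{ is $\epsilon$-Nash and $\gamma^0$ has gain at most }L\},
\]
with $\inf\emptyset=\infty$. The value of $\mathcal P_N(L_N)$ \emph{converges to} $V\in[0,\infty]$ if
\[
\lim_{\epsilon\downarrow0}\liminf_{N\to\infty}V_N(L_N,\epsilon)=\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}V_N(L_N,\epsilon)=V .
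\]
\end{definition}

\begin{assumption}\label{as:info}\hfill
\begin{enumerate}[label=(\roman*)]
\item Given $\omega$, the variables $x^1,x^2,\dots$ are i.i.d.\ with law $h(\omega,x)\nu(dx)$, where $\nu$ is the law of $x^i$ and $h>0$ is Borel.
\item The state $\omega$ is almost surely a measurable function of $(y^0,y^1,y^2,\dots)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:cost}
There are a constant $C$ and a function $g=g(\omega,x)\ge1$ with $\E g(\omega,x^1)^2<\infty$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $f\in\{c^0,c\}$ and all triples $p=(u^0,u,z)$ and $p'$,
\[
f(\omega,x,p)\le C(g^2+|p|^2),\qquad |f(\omega,x,p)-f(\omega,x,p')|\le C(g+|p|+|p'|)|p-p'| .
\]
\item $|u|^2\le C(c+g^2+|z|^2)$ identically. Also, either $|u|^2\le C(c^0+g^2)$ identically or $|z|^2\le C(c^0+g^2)$ identically.
\end{enumerate}
\end{assumption}

The QG game of \cite[Section 4]{SBB} satisfies both assumptions once the leader's action is restricted to a compact interval. Below, $C$ may change from line to line, and it never depends on $N$.

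\section{Two Mean-Field Design Problems.}

Let $\mathcal R$ be the set of kernels $\lambda=(\lambda_\omega)$ from the state to $\UU$, identified up to null sets. These are the leader's open-loop rules. Given a square-integrable mean field $m(\omega)$, a follower who observes $x$, plays $v$ and faces $\lambda$ has the interim cost
\[
\bar c_m(x,v,\lambda)=\iint c(\omega,x,u^0,v,m(\omega))\,\lambda_\omega(du^0)\,h(\omega,x)\,\PP^0(d\omega).
\]

A \emph{tariff} is any map $\Phi:\R^d\to\mathcal R$. The rule $\Phi(t)$ is the leader's response when the \emph{sum} of the actions is displaced by $t$. The tariff has \emph{slope at most} $K\in[0,\infty]$ if $W_1(\Phi(t)_\omega,\Phi(t')_\omega)\le K|t-t'|$ a.s.\ for each pair $t\neq t'$. It is \emph{$G$-periodic} if $\Phi(t+s)=\Phi(t)$ for all $t\in\R^d$ and $s\in G$.

In the next two definitions, $(\omega,x)$ has the law of $(\omega,x^1)$, with $x=(y,\theta)$. A kernel $\Pi(\cdot|x)$ generates square-integrable $\R^d$-valued variables, including an action $u$, and $m(\omega)=\E[u|\omega]$.

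\begin{definition}[Group Design]
A group design consists of a closed subgroup $G\subset\R^d$, a $G$-periodic tariff $\Phi$, and a kernel $\Pi$ generating a baseline $a$ and an action $u$. The law of $a$ given $x$ depends only on $y$. With $\lambda:=\Phi(0)$, we require that almost surely $u\in a+G$ and
\begin{equation}\label{eq:IC}
\bar c_m(x,u,\lambda)\le\bar c_m(x,u+t,\Phi(t))\qquad\text{for all }t\in\R^d .
\end{equation}
\end{definition}

Thus, the leader assigns a coset $a+G$ using only what she knows. The follower moves freely within the coset and faces the tariff if she leaves it. One group serves the whole population.

\begin{definition}[Menu Design]
A menu design consists of a closed subgroup $G$, a $G$-periodic tariff $\Phi$, a rule $\lambda\in\mathcal R$, and a kernel $\Pi$ generating a list $\ba=(a_1,a_2,\dots)$ and an action $u$. The law of $\ba$ given $x$ depends only on $y$. With $M$ the closure of $\{a_1,a_2,\dots\}$, we require that almost surely $u\in M\subset a_1+G$, that \eqref{eq:IC} holds, and that
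\begin{equation}\label{eq:ICM}
\bar c_m(x,u,\lambda)\le\bar c_m(x,a_l,\lambda)\qquad\text{for all }l .
\end{equation}
\end{definition}

In a menu design, $\lambda$ may differ from $\Phi(0)$. For instance, the leader may take $G=\R^d$, offer any closed menu $M$, and answer every action outside it with a fixed punishment. Choosing $M$ is then a delegation problem, as in \cite{AM}.

The cost of a design of either kind is
\[
J^0_\infty=\E\int c^0(\omega,x,u^0,u,m(\omega))\,\lambda_\omega(du^0).
\]
Let $V(K)$ be the infimum of $J^0_\infty$ over group designs whose tariff has slope at most $K$. Let $\VM$ be the infimum over menu designs.

\section{The Large Population Limit of $\mathcal P_N(L)$.}

We now state the main result, whose proof is in Appendix \ref{app:main}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:info} and \ref{as:cost} hold.
\begin{enumerate}[label=(\roman*)]
\item If $L_N/N\to K\in[0,\infty]$ and $\log(1+L_N)=o(N)$, then the value of $\mathcal P_N(L_N)$ converges to $V(K)$.
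\item If $(\log L_N)/N\to\infty$, which includes $L_N\equiv\infty$, then the value of $\mathcal P_N(L_N)$ converges to $\VM$.
\end{enumerate}
The infima defining $V(K)$ and $\VM$ are attained whenever they are finite.
\end{theorem}

We note three consequences. First, a tariff of slope $0$ is constant, so one may take $G=\R^d$. Condition \eqref{eq:IC} then says that $u$ is a best response to $(\lambda,m)$. Hence, $V(0)$ is the open-loop mean-field Stackelberg value, and feedback of gain $o(N)$ is worth nothing in the limit.

Second, the closed subgroups of $\R$ are $\{0\}$, the lattices $\Delta\Z$, and $\R$. With scalar actions, an optimal group design therefore takes one of three forms. The followers ignore their private information, or they choose from a uniform grid with a common step, or they receive no incentive.

Third, suppose that $\theta^i$ is absent, as in \cite{SBB}. Every design remains feasible as a group design after setting $G=\{0\}$, $a=u$ and $\Phi(0)=\lambda$. So periodicity is no constraint, and $V(\infty)\le\VM$. Theorem \ref{th:main} gives the reverse inequality. In that case there is only the threshold at gain $N$, and $V(K)$ is the value of an incentive problem with one representative follower. A mean-field limit thus exists without a major follower, once the leader's strategy is expressed in terms of the displacement of the sum.

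The subgroup comes from the following estimate, proved in Appendix \ref{app:ent}. Let $\xi$ be an independent standard Gaussian vector in $\R^d$, let $\delta>0$, and let $\mathcal F=\sigma(\omega,y^{1:N})$. Let $\mu$ be the conditional law of $S+\delta\xi$ given $\mathcal F$. Write $T_t$ for translation by $t$, and $\|\cdot\|$ for the total variation distance, with values in $[0,1]$. The quantity
\[
D_N(\omega,t)=\E\big[\|T_t\mu-\mu\|\ \big|\ \omega\big]
\]
measures how well a displacement $t$ can be detected at resolution $\delta$.

\begin{proposition}\label{pr:ent}
Let Assumption \ref{as:info}(i) hold, and let $\E|u^i|^2\le B$ for all $i$. Let $\tilde u^i$ be a conditionally independent copy of $u^i$ given $\mathcal F$. Then,
\[
\frac1N\sum_{i=1}^N\E\,D_N(\omega,u^i-\tilde u^i)\le\sqrt{\frac dN\log\Big(1+\frac{NB}{\delta^2}\Big)} .
\]
\end{proposition}

Unless $\delta$ is exponentially small, typical differences between a follower's own actions are undetectable. Since $D_N$ is subadditive in $t$, so are their sums, and any follower may use them.

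The upper bounds in Theorem \ref{th:main} come from the next result, proved in Appendix \ref{app:impl}.

\begin{proposition}\label{pr:impl}
Let Assumptions \ref{as:info} and \ref{as:cost} hold. Fix a design and $\epsilon>0$. There is $A<\infty$ such that, for all large $N$, some $\epsilon$-Nash profile satisfies $J^0_N\le J^0_\infty+\epsilon$ and has gain at most $AN$ for a group design, or at most $e^{AN}$ for a menu design. For a group design of slope at most $K<\infty$, one can take $A<K$ if $K>0$, and $A=0$ if $K=0$.
\end{proposition}

For a group design, the leader applies a smoothed tariff to $S-\sum_ia^i$. For a menu design, each follower writes her choice and a random key into a digit of the sum that is reserved for her. A follower who tampers with another's digit is caught, because she does not know that follower's key.

Threat strategies are covered by Theorem \ref{th:main}(ii) when the measurement is exact. When it is noisy, the precision plays the role of the gain. The proof of the next result is in Appendix \ref{app:noise}.

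\begin{corollary}\label{cor:noise}
Let Assumptions \ref{as:info} and \ref{as:cost} hold. Suppose that the leader observes $\bar u+\sigma_N\xi$ in place of $\bar u$, where $\sigma_N>0$, and may use any measurable strategy. Then, her value converges to
\begin{enumerate}[label=(\roman*)]
\item $V(0)$, if $N\sigma_N\to\infty$;
\item $V(\infty)$, if $N\sigma_N\to0$ and $\log(1/\sigma_N)=o(N)$;
\item $\VM$, if $\log(1/\sigma_N)/N\to\infty$.
\end{enumerate}
\end{corollary}

Part (i) is the counterpart in our model of the negligibility theorem of \cite{LP}. Parts (ii) and (iii) identify what replaces it at finer precision.

\section{A QG Game with Three Distinct Limits.}

Let $d=1$, with no common state and no shared observations. The $\theta^i$ are i.i.d.\ standard normal. The leader imposes a common penalty $u^0\in[0,P]$, and
\begin{equation}\label{eq:QG}
c^0=(u^i-\theta^i)^2+(u^0)^2,\qquad c=(u^i-\kappa\theta^i)^2+u^0,\qquad 0<\kappa<1 .
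\end{equation}
The followers respond less to their information than the leader would like. For a nonempty closed set $M\subset\R$, let $Q_M(z)$ be the point of $M$ nearest to $z$, taking the smaller one in a tie, and put
\[
R(M)=\E\big(Q_M(\kappa\theta)-\theta\big)^2 .
\]
We read $a+\Delta\Z$ as $\R$ when $\Delta=0$. The proof of the following theorem is in Appendix \ref{app:QG}.

\begin{theorem}\label{th:QG}
The following hold for the game \eqref{eq:QG}.
\begin{enumerate}[label=(\roman*)]
\item For every $K\in[0,\infty]$,
\begin{align*}
V(K)&=\min\big\{R(a+\Delta\Z):\ a\in\R,\ 0\le\Delta\le\min(K,2\sqrt P)\big\},\\
\VM&=\inf\big\{R(M):\ \dist(z,M)\le\sqrt P\text{ for all }z\in\R\big\}.
\end{align*}
\item Let $0<\Delta\le2\sqrt P$, and let $\phi_\Delta$ be the $\Delta$-periodic function equal to $t(\Delta-t)$ on $[0,\Delta]$. For every $N$, the pure strategies
\[
u^0=\phi_\Delta\big(N(\bar u-a)\big),\qquad u^i=Q_{a+\Delta\Z}(\kappa\theta^i)
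\]
form an exact Nash profile with gain $\Delta N$ and leader's cost $R(a+\Delta\Z)$.
\item If $\kappa\le1/3$ and $P\ge1$, then
\[
V(0)=(1-\kappa)^2>1-\frac2\pi\ge V(2)\ge V(\infty)>\VM .
\]
\end{enumerate}
\end{theorem}

In this game, the normalized gain $K$ acts as a bound on the step of the quantizer. Under the conditions of part (iii) and for $K\ge2$, the optimal step is positive, although the costs are quadratic and the noise is Gaussian. The strategies in part (ii) are then asymptotically optimal among all strategies within the gain budgets of Theorem \ref{th:main}(i), including asymmetric and randomized ones. Nonuniform quantizers do strictly better, but that improvement requires exponential gain.

\section{Conclusions and Future Research Directions}

We have identified the mean-field limits of a class of incentive Stackelberg games in which the leader sees only the average action. The limit is an open-loop problem below gain $N$, a problem over subgroups from gain $N$ through all subexponential gains, and a problem over menus at superexponential gain.

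Several questions remain. When $\log L_N\asymp N$, monotonicity places the limiting values between $\VM$ and $V(\infty)$, but we have not determined them. We have treated only optimistic equilibria, and our constructions do not exclude other equilibria. Compactness of $\UU$ is used in an essential way, since it rules out very large responses to rare events. Finally, in a multi-stage game the leader accumulates evidence over time, and it would be of interest to know for which horizons the subgroup structure survives.

\appendix

\section{Proof of Proposition \ref{pr:ent}.}\label{app:ent}

Let $\mu^{-i}$ be the conditional law of $S-u^i+\delta\xi$ given $\mathcal F$. The actions are independent given $\mathcal F$, so $\mu$ is the convolution of $\mu^{-i}$ with a probability measure. Hence, $\|T_t\mu-\mu\|\le\|T_t\mu^{-i}-\mu^{-i}\|$ for all $t$. The measure $\mu^{-i}$ depends only on $\omega$ and $(y^j)_{j\ne i}$, so it is independent of $(u^i,\tilde u^i)$ given $\omega$. Therefore,
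\[
\E D_N(\omega,u^i-\tilde u^i)\le\E\|T_{u^i}\mu^{-i}-T_{\tilde u^i}\mu^{-i}\|\le2\,\E\|T_{u^i}\mu^{-i}-\mu\|\le\sqrt{2I_i},
\]
where $I_i=I(u^i;S+\delta\xi\,|\,\mathcal F)$ is a conditional mutual information. The last step uses Pinsker's and Jensen's inequalities, since $T_{u^i}\mu^{-i}$ is the law of $S+\delta\xi$ given $(\mathcal F,u^i)$.

Conditional independence and the capacity bound for the Gaussian channel \cite{CT} give
\[
\sum_{i=1}^NI_i\le I(u^{1:N};S+\delta\xi\,|\,\mathcal F)\le\frac d2\log\Big(1+\frac{NB}{\delta^2}\Big),
\]
because $\E|S-\E[S|\mathcal F]|^2\le NB$. The Cauchy--Schwarz inequality completes the proof. \qed

\section{Proof of Proposition \ref{pr:impl}.}\label{app:impl}

We first record two estimates. For a square-integrable $m$, put $b(x)^2=\E[g^2+|m(\omega)|^2\,|\,x]$. By Assumption \ref{as:cost}, for all $v,v'\in\R^d$ and $\lambda'\in\mathcal R$,
\begin{equation}\label{eq:int}
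\begin{gathered}
\bar c_m(x,v,\lambda')\le C(b^2+|v|^2),\qquad |v|^2\le C(\bar c_m(x,v,\lambda')+b^2),\\
|\bar c_m(x,v,\lambda')-\bar c_m(x,v',\lambda')|\le C(b+|v|+|v'|)|v-v'| .
\end{gathered}
\end{equation}
Next, let $v,v',z,z'$ be random vectors, let $\Gamma,\Gamma'$ be random probability measures on $\UU$, and let $\|\cdot\|_2$ be the $L^2$ norm. For $f\in\{c^0,c\}$, Assumption \ref{as:cost}(i) and the Cauchy--Schwarz inequality give
\begin{multline}\label{eq:comp}
\Big|\E\!\int\! f(\omega,x^i,u^0,v,z)\Gamma(du^0)-\E\!\int\! f(\omega,x^i,u^0,v',z')\Gamma'(du^0)\Big|\\
\le C\big(1+\|(v,v',z,z')\|_2\big)\big(\|v-v'\|_2+\|z-z'\|_2+\|W_1(\Gamma,\Gamma')\|_2\big).
\end{multline}

Fix $\eta\in(0,1)$. In this appendix, $C$ depends only on the game and the design. Steps 1--3 apply to both kinds of design, with $\ba$ standing for $a$ in a group design. Step 4 treats group designs, and Steps 5--6 treat menu designs.

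\medskip\noindent\textit{Step 1 (finitely many classes).} Since the law of $\ba$ given $x$ depends only on $y$, we can write $\ba=\alpha(y,s)$, with $\alpha$ Borel and $s$ uniform on $[0,1]$ and independent of $(\omega,x)$. A follower of \emph{class} $s$ has $\ba=\alpha(y,s)$ and draws a nominal action $w$ from $\Pi(du|x,\ba)$. For almost every $s$, all second moments within the class are finite, and the almost sure requirements of the design hold within the class, with $w$ in place of $u$ and with the original $m$.

Draw $k$ classes $s_1,\dots,s_k$ independently. Put
\[
\beta=1+\max_{j\le k}\E[|w|^2\,|\,s=s_j],\qquad m'(\omega)=\frac1k\sum_{j=1}^k\E[w\,|\,\omega,s=s_j].
\]
The maximum of $k$ i.i.d.\ integrable variables is $o(k)$ in probability, and the mean of $\|m'-m\|_2^2$ over the draw is at most $\E|u|^2/k$. Using also the law of large numbers, we can fix $k$ and the classes so that $\sqrt\beta\,\|m'-m\|_2\le\eta$ and so that the class average of $\E\int c^0(\omega,x,u^0,w,m)\lambda_\omega(du^0)$ is at most $J^0_\infty+\eta$.

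Assign the followers to these classes cyclically, and write $\ba^i,w^i$ for their variables. The leader can compute each $\ba^i$. Moreover, $\frac1N\sum_iw^i\to m'$ in $L^2$.

\medskip\noindent\textit{Step 2 (smoothing the tariff).} Put $\zeta=\eta/\beta$. We construct a $G$-periodic tariff $\tilde\Phi$ of finite slope $\tilde K$, with $\tilde\Phi(0)=\Phi(0)$, such that \eqref{eq:IC} at $(x,w)$ implies
\begin{equation}\label{eq:smooth}
\bar c_m(x,w,\lambda)\le\bar c_m(x,w+t,\tilde\Phi(t))+C\zeta(b^2+|w|^2)\qquad\text{for all }t .
\end{equation}
For a group design of slope at most $K<\infty$, take $\tilde\Phi(t)=(1-\zeta)\Phi(t)+\zeta\Phi(0)$ and $\tilde K=(1-\zeta)K$. Then \eqref{eq:smooth} follows from $\bar c_m\ge0$ and \eqref{eq:int}.

In the other cases, note that for $|t-t'|\le2\zeta$,
\[
\bar c_m(x,w,\lambda)\le\bar c_m(x,w+t,\Phi(t'))+C\zeta(b+|w|).
\]
This is trivial unless $\bar c_m(x,w+t,\Phi(t'))<\bar c_m(x,w,\lambda)$. In that event, \eqref{eq:int} gives $|w+t|\le C(b+|w|)$, and the claim follows from \eqref{eq:IC} at $t'$ and the Lipschitz bound in \eqref{eq:int}. Since $\bar c_m$ is affine in its last argument, it suffices to make $\tilde\Phi(t)$ a mixture of rules $\Phi(t')$ with $|t-t'|\le2\zeta$.

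Choose a maximal family of cosets $t_j+G$ at mutual distances at least $\zeta$, and put $p_j(t)=(2\zeta-\dist(t,t_j+G))^+$. Maximality gives $\sum_jp_j\ge\zeta$. By comparing volumes, at most $5^d$ of the $p_j$ are nonzero at any point. With $\psi(t)=\min\{1,\dist(t,G)/\zeta\}$, set
\[
\tilde\Phi(t)=(1-\psi(t))\Phi(0)+\psi(t)\frac{\sum_jp_j(t)\Phi(t_j)}{\sum_jp_j(t)} .
\]
By periodicity of $\Phi$, this is a mixture of the required form. Its weights are $G$-periodic and Lipschitz in $\ell^1$, so it has finite slope.

\medskip\noindent\textit{Step 3 (estimating the state).} By extension from a countable dense set, choose a jointly measurable version of $\tilde\Phi$ that is $\tilde K$-Lipschitz and $G$-periodic for every $\omega$. Let $\hat\Phi_N(t)$ and $\hat\lambda_N$ be the averages of $\tilde\Phi(t)_\omega$ and $\lambda_\omega$ under the posterior of $\omega$ given $y^{0:N}$. Then $\hat\Phi_N$ is $\tilde K$-Lipschitz and $G$-periodic. Assumption \ref{as:info}(ii), martingale convergence and equicontinuity give, for each $r<\infty$,
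\begin{equation}\label{eq:learn}
W_1(\hat\lambda_N,\lambda_\omega)+\sup_{|t|\le r}W_1(\hat\Phi_N(t),\tilde\Phi(t)_\omega)\to0\quad\text{a.s.\ and in }L^2 .
\end{equation}

\medskip\noindent\textit{Step 4 (group designs).} Let $u^i=w^i$ and
\[
\gamma^0(y^{0:N},z)=\hat\Phi_N\Big(Nz-\sum_ja^j\Big).
\]
The gain is at most $\tilde KN$. Since $\sum_j(w^j-a^j)\in G$, the leader plays $\hat\lambda_N$ when no one deviates. By \eqref{eq:comp}, \eqref{eq:learn} and Step 1,
\begin{equation}\label{eq:path}
J^0_N\le J^0_\infty+C\eta+o(1),\qquad J^i_N\le\E\,\bar c_m(x^i,w^i,\lambda)+C\eta+o(1).
\end{equation}
Here and below, $o(1)$ is uniform over followers and over the deviations considered.

Suppose that follower $i$ deviates profitably to an action $v$, and let $\bar v$ be the resulting average. We generate $w^i$ as well, independently of $v$ given $x^i$. Assumption \ref{as:cost} gives $\E|v|^2\le C(\beta+N^{-2}\E|v|^2)$ for large $N$, whatever the leader's strategy. Hence,
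\begin{equation}\label{eq:dev}
\|v\|_2\le C\sqrt\beta ,
\end{equation}
and $\|\bar v-m\|_2\le\eta/\sqrt\beta+o(1)$. By periodicity, the leader plays $\hat\Phi_N(v-w^i)$. By \eqref{eq:learn}, \eqref{eq:dev} and Markov's inequality, the $W_1$ distance from this measure to $\tilde\Phi(v-w^i)_\omega$ is $o(1)$ in $L^2$. So \eqref{eq:comp} and \eqref{eq:smooth} show that the deviation costs at least
\[
\E\,\bar c_m(x^i,v,\tilde\Phi(v-w^i))-C\eta-o(1)\ \ge\ \E\,\bar c_m(x^i,w^i,\lambda)-C\eta-o(1).
\]
Comparing with \eqref{eq:path} and taking $\eta$ small proves the claim, with $A=\tilde K$.

\medskip\noindent\textit{Step 5 (encoding a menu).} Let $\ell^i$ be the index of a point nearest to $w^i$ among $a^i_1,\dots,a^i_n$. By dominated convergence, we can fix $n$ so that $\|a^i_{\ell^i}-w^i\|_2\le\eta/\sqrt\beta$ in each class. Fix an integer $q\ge\beta/\eta^2$, and put
\[
H=2^{nq+1},\qquad \mathsf d(\ell,r)=2^{(\ell-1)q+r}\quad(1\le\ell\le n,\ 1\le r\le q).
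\]
The nonzero differences of these $nq$ numbers are distinct integers in $(-H/2,H/2)$. They are therefore distinct modulo $H$.

Let $[a]$ denote $a$ rounded down to $N^{-2}\Z^d$, and let $\mathbf e$ be the first unit vector. Follower $i$ draws a private key $r^i$ uniformly from $\{1,\dots,q\}$ and plays
\[
u^i=[a^i_{\ell^i}]+N^{-2}H^{-i}\,\mathsf d(\ell^i,r^i)\,\mathbf e .
\]
Let $\Sigma^i$ be the set of the $nq$ points of this form, and let $\Sigma=\Sigma^1+\dots+\Sigma^N$. The leader knows these sets. They lie in the lattice $\Lambda=3\tau\Z^d$, where $3\tau=N^{-2}H^{-N}$. Define
\[
\chi(s)=\min\{1,\dist(s,\Sigma)/\tau\},\qquad\chi^i(v)=\min\{1,\dist(v,\Sigma^i)/\tau\}.
\]
We claim that, for each $v\in\R^d$, with everything fixed except the keys $(r^j)_{j\ne i}$,
\begin{equation}\label{eq:detect}
\PP\Big(\chi\Big(v+\sum_{j\ne i}u^j\Big)\ne\chi^i(v)\Big)\le\frac1q .
\end{equation}

If $\dist(v,\Lambda)\ge\tau$, both quantities equal $1$. Otherwise, let $v^*$ be the unique point of $\Lambda$ within distance $\tau$ of $v$, and put $s^*=v^*+\sum_{j\ne i}u^j$. The two quantities differ only if $v^*\notin\Sigma^i$ and $s^*\in\Sigma$. So assume that $v^*\notin\Sigma^i$.

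For $s\in\Lambda$, write the fractional part of $N^2\langle s,\mathbf e\rangle$ in base $H$ as $\sum_{j=1}^Ns_{[j]}H^{-j}$. The $j$th digit of a point of $\Sigma$ is a value of $\mathsf d$, and it determines the $j$th summand. The point $\sum_{j\ne i}u^j$ has digit $0$ in position $i$, and digit $\mathsf d(\ell^j,r^j)$ in each position $j\ne i$.

Suppose first that $v^*_{[j]}=0$ for all $j\ne i$. Adding $v^*$ then causes no carry. If $s^*$ belonged to $\Sigma$, its $j$th summand would be $u^j$ for every $j\ne i$, forcing $v^*\in\Sigma^i$. So $s^*\notin\Sigma$.

Otherwise, take the largest $j\ne i$ with $v^*_{[j]}\ne0$. No carry reaches position $j$, so $s^*_{[j]}\equiv\mathsf d(\ell^j,r^j)+v^*_{[j]}$ modulo $H$. Since differences are distinct, this is a value of $\mathsf d$ for at most one key $r^j$. This proves \eqref{eq:detect}.

\medskip\noindent\textit{Step 6 (menu designs).} Let
\[
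\gamma^0(y^{0:N},z)=(1-\chi(Nz))\,\hat\lambda_N+\chi(Nz)\,\hat\Phi_N\Big(Nz-\sum_ja^j_1\Big).
\]
The gain is at most $N(\tilde K+\diam(\UU)/\tau)$, which is below $e^{AN}$ for $A=1+\log H$ and large $N$. When no one deviates, $\chi=0$. Also, $\|u^i-w^i\|_2\le\eta/\sqrt\beta+CN^{-2}$. So \eqref{eq:path} holds again. A profitable deviation $v$ of follower $i$ satisfies \eqref{eq:dev} and $\|\bar v-m\|_2\le2\eta/\sqrt\beta+o(1)$.

Under this deviation, the argument of $\hat\Phi_N$ is within $C/N$ of $v-w^i+G$. Indeed, $w^i-a^i_1$ and each $a^j_{\ell^j}-a^j_1$ lie in $G$, and $|u^j-a^j_{\ell^j}|\le CN^{-2}$. By \eqref{eq:learn} and \eqref{eq:detect}, the $W_1$ distance from the leader's mixed action to
\[
(1-\chi^i(v))\lambda_\omega+\chi^i(v)\tilde\Phi(v-w^i)_\omega
\]
has $L^2$ norm at most $Cq^{-1/2}+o(1)$. By \eqref{eq:comp}, the deviation costs at least
\[
\E\big[(1-\chi^i(v))\,\bar c_m(x^i,v,\lambda)+\chi^i(v)\,\bar c_m(x^i,v,\tilde\Phi(v-w^i))\big]-C\eta-o(1).
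\]
When $\chi^i(v)<1$, the action $v$ is within $CN^{-2}$ of some $a^i_l$. We apply \eqref{eq:ICM} and \eqref{eq:int} to the first term, and \eqref{eq:smooth} to the second. The deviation thus costs at least $\E\,\bar c_m(x^i,w^i,\lambda)-C\eta-o(1)$. Taking $\eta$ small completes the proof. \qed

\section{Proof of Theorem \ref{th:main}.}\label{app:main}

Proposition \ref{pr:impl} gives the upper bounds. For the lower bounds, suppose that $\underline V=\lim_{\epsilon\downarrow0}\liminf_NV_N(L_N,\epsilon)$ is finite. Along a subsequence, there are $\epsilon_N$-Nash profiles with $\epsilon_N\to0$, gain at most $L_N$, and $\limsup J^0_N\le\underline V$. We construct a design of the appropriate kind with $J^0_\infty\le\underline V$. This also proves attainment.

We use the following facts about the $w$-$s$ topology \cite{Schal,Balder}. Consider probability measures on a product of two Polish spaces, with a fixed first marginal. If the second marginals are tight, a subsequence converges weakly. Weak convergence implies convergence of the integrals of bounded functions that are measurable in the first variable and continuous in the second. The same holds for uniformly integrable functions of this type, and Fatou's inequality holds for nonnegative ones.

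In this topology, $\mathcal R$ is compact, with a metric
\[
\varrho(\lambda,\lambda')=\sum_{j\ge1}2^{-j}\Big|\E\int f_j(\omega,u^0)(\lambda_\omega-\lambda'_\omega)(du^0)\Big|,
\]
where the $f_j$ take values in $[0,1]$ and are $1$-Lipschitz in $u^0$. By dominated convergence and \eqref{eq:int}, $\bar c_m(x,\cdot,\cdot)$ is continuous on $\R^d\times\mathcal R$ for almost every $x$.

\medskip\noindent\textit{Step 1 (moments).} Either alternative in Assumption \ref{as:cost}(ii) gives $\E|\bar u|^2\le C$. Comparing with the deviation to the action $0$, we get
\[
\E|u^i|^2\le C(1+J^i_N)\le C(1+N^{-2}\E|u^i|^2).
\]
So $\E|u^i|^2\le B$ for all $i$ and all large $N$, for some constant $B$.

\medskip\noindent\textit{Step 2 (the followers' limit).} Put $\bar\gamma^i(\cdot|y)=\int\gamma^i(\cdot|y,\theta)\nu(d\theta|y)$. Given $y^i$, let $\ba^i$ be an i.i.d.\ sequence from $\bar\gamma^i(\cdot|y^i)$, independent of everything else. Let $\iota$ be an independent uniform index in $\{1,\dots,N\}$, and let $\Pi_N$ be the law of $(\ba^\iota,u^\iota)$ given $x^\iota$. Every coordinate has second moment at most $B$. Along a subsequence, $\Pi_N$ therefore converges to a kernel $\Pi$ with square-integrable coordinates.

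The $\ba$-marginal of $\Pi$ depends only on $y$, since functions of $y$ form a weakly closed subspace of $L^2(\nu)$. The sequence $(u^\iota,a^\iota_1,a^\iota_2,\dots)$ is i.i.d.\ given $(\iota,y^\iota)$, so its limit $(u,a_1,a_2,\dots)$ is exchangeable. By de Finetti's theorem, $u$ lies almost surely in the closure of $\{a_1,a_2,\dots\}$.

Since $h(\omega,\cdot)\in L^1(\nu)$, every bounded continuous $f$ satisfies
\begin{equation}\label{eq:cond}
\E[f(x^\iota,\ba^\iota,u^\iota)\,|\,\omega]\to\E[f(x,\ba,u)\,|\,\omega]\quad\text{a.s.}
\end{equation}
Truncating $u$ and using the moment bound, we get $\E[\bar u|\omega]\to m(\omega):=\E[u|\omega]$ in $L^1$. Since $\E|\bar u-\E[\bar u|\omega]|^2\le B/N$, also $\bar u\to m(\omega)$ in $L^1$.

\medskip\noindent\textit{Step 3 (the group).} Take $\delta_N=1/(N+L_N)$ in part (i), and $\delta_N=1/N$ in part (ii). In both cases, the bound in Proposition \ref{pr:ent} with $\delta=\delta_N$ tends to $0$. Write $\Gamma_N(s)=\gamma^0(y^{0:N},s/N)$, and define
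\[
\lambda_{N,\omega}=\E[\Gamma_N(S)\,|\,\omega],\qquad\Phi_N(t)_\omega=\E[\Gamma_N(S+t+\delta_N\xi)\,|\,\omega].
\]
Pass to a subsequence along which $\lambda_N\to\lambda$ in $\mathcal R$. In part (i), $\Phi_N$ has slope at most $L_N/N$, and $\varrho(\Phi_N(0),\lambda_N)\le\E|\xi|/N$. If moreover $K<\infty$, the Arzel\`a--Ascoli theorem lets us assume that $\Phi_N$ converges locally uniformly. Its limit has slope at most $K$, as one sees by testing against $\mathbf 1_E(\omega)f(u^0)$ with $f$ $1$-Lipschitz. The subsequence is now fixed.

The function $\bar D_N(t)=\E D_N(\omega,t)$ is symmetric and subadditive, and it vanishes at $0$. Since $\Gamma_N(\cdot)$ is $\mathcal F$-measurable,
\begin{equation}\label{eq:per}
\varrho(\Phi_N(t+s),\Phi_N(t))\le\bar D_N(s)\qquad\text{for all }s,t .
\end{equation}
Define
\[
G=\{s\in\R^d:\ \text{there are }s_N\to s\text{ with }\bar D_N(s_N)\to0\}.
\]
This is a subgroup. It is closed, because it is the set on which the $1$-Lipschitz functions $s\mapsto\inf_{s'}(|s-s'|+\bar D_N(s'))$ tend to $0$.

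To show that $u-a_l\in G$, we use three probability laws for $(\omega,y,\theta,\theta')$:
\begin{gather*}
P_0=\PP^0(d\omega)\,\nu(dy,d\theta)\,\nu(d\theta'|y),\\
P_1=\frac{h(\omega,y,\theta)\,h(\omega,y,\theta')}{\int h(\omega,y,\theta'')\,\nu(d\theta''|y)}\,P_0,\qquad P_2=h(\omega,y,\theta)\,P_0 .
\end{gather*}
Under $P_1$, the triple $(\omega,y,\theta)$ has its true law, and $\theta'$ is a conditionally independent copy of $\theta$ given $(\omega,y)$. The three laws do not depend on $N$, and they are equivalent because $h>0$. So, if the $P_1$-integrals of uniformly bounded nonnegative functions tend to $0$, then so do their $P_0$- and $P_2$-integrals.

Apply this to
\[
\frac1N\sum_i\iint D_N(\omega,v-v')\,\gamma^i(dv|y,\theta)\,\gamma^i(dv'|y,\theta').
\]
Its $P_1$-integral tends to $0$ by Proposition \ref{pr:ent}. Its $P_0$-integral is $\E\bar D_N(u^\iota-a^\iota_l)$, which therefore tends to $0$ as well.

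Now let $s$ be in the support of the law of $u-a_l$, and let $\eta>0$. Then $\liminf\PP(|u^\iota-a_l^\iota-s|<\eta)>0$, while $\PP(\bar D_N(u^\iota-a^\iota_l)>\eta)\to0$. So, for every large $N$, some $s_N$ satisfies $|s_N-s|<\eta$ and $\bar D_N(s_N)\le\eta$. Hence, $s\in G$. It follows that almost surely $u$ and all the $a_l$ lie in $a_1+G$.

\medskip\noindent\textit{Step 4 (the tariff).} Let $\mathcal A_t$ be the set of all limit points of sequences $\Phi_N(t_N)$ with $t_N\to t$. It is nonempty by compactness. By \eqref{eq:per}, $\mathcal A_{t+s}=\mathcal A_t$ for $s\in G$. Choosing one element for each coset gives a $G$-periodic tariff with $\Phi(t)\in\mathcal A_t$ for all $t$. In part (i), we have $\lambda\in\mathcal A_0$, and we choose $\Phi(0)=\lambda$. If also $K<\infty$, then $\Phi$ is the locally uniform limit of $\Phi_N$, and it has slope at most $K$.

\medskip\noindent\textit{Step 5 (limits of deviations).} Fix $l$ and $t$. Work along a further subsequence with $t_N\to t$ and $\Phi_N(t_N)\to\Phi(t)$. Consider three actions for follower $\iota$:
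\[
\text{(a) }v=u^\iota,\qquad\text{(b) }v=u^\iota+t_N+\delta_N\xi,\qquad\text{(c) }v=a^\iota_l .
\]
In each case, the average becomes $\bar v=(S-u^\iota+v)/N$, which tends to $m(\omega)$ in probability, and the leader draws $v^0$ from $\Gamma_N(N\bar v)$. Let $\lambda'_N=\lambda_N$ in cases (a) and (c), and $\lambda'_N=\Phi_N(t_N)$ in case (b). Let $\lambda'$ be the limit of $\lambda_N'$. We claim that, for continuous $f$,
\begin{equation}\label{eq:indep}
\E\Big|\E[f(v^0)\,|\,\omega,\iota,Z^\iota]-\int f\,d\lambda'_{N,\omega}\Big|\to0,\qquad\text{where }Z^i=(x^i,\ba^i,u^i).
\end{equation}

The $Z^i$ are independent given $\omega$. So, for any bounded random variable $F$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\frac1N\sum_i\E\big(\E[F|\omega,Z^i]-\E[F|\omega]\big)^2\le\frac{\E F^2}N .
\end{equation}
In cases (a) and (b), $\bar v$ does not depend on $\iota$, and \eqref{eq:bessel} with $F=\int f\,d\Gamma_N(N\bar v)$ proves \eqref{eq:indep}.

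For case (c), put $\Psi_i(\omega,y^i,v')=\E[\int f\,d\Gamma_N(S-u^i+v')\,|\,\omega,y^i]$ for $v'\in\R^d$, and consider
\[
\frac1N\sum_i\int\Big|\Psi_i(\omega,y,v')-\int f\,d\lambda_{N,\omega}\Big|\,\gamma^i(dv'|y,\theta').
\]
Its $P_1$-integral is the left side of \eqref{eq:indep} in case (a), and its $P_2$-integral is the left side in case (c). So the equivalence of laws in Step 3 proves the claim.

Let $f_1,f_2$ be bounded and continuous. By \eqref{eq:indep},
\[
\E[f_1(\omega)f_2(Z^\iota)f(v^0)]=\E\Big[f_1(\omega)\,\E[f_2(Z^\iota)|\omega]\int f\,d\lambda'_{N,\omega}\Big]+o(1).
\]
The conditional expectation converges in $L^1$ by \eqref{eq:cond}, and the last factor converges weak-$*$ in $L^\infty$. Thus, $(\omega,Z^\iota,v^0)$ converges in law to $(\omega,x,\ba,u,v^0)$, where $v^0$ has law $\lambda'_\omega$ given the other variables. The marginal of $(\omega,x^\iota)$ is fixed, so the convergence holds in the $w$-$s$ topology. It holds jointly with $\bar u,\bar v\to m(\omega)$, and with $v$ converging to $u$, $u+t$ or $a_l$, respectively. In case (a), Fatou's inequality gives $J^0_\infty\le\underline V$.

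\medskip\noindent\textit{Step 6 (incentive constraints).} Let $\varphi(x,\ba,u)\in[0,1]$ be continuous and vanish when $|u|+|a_l|$ is large. Follower $i$ can generate $(\ba^i,u^i,\xi)$ from $x^i$. She can therefore play the action in (b), or the action in (c), with probability $\varphi(Z^i)$, and play $u^i$ otherwise. Averaging the $\epsilon_N$-Nash inequalities over $i$ gives
\[
\E[\varphi(Z^\iota)\,c(\omega,x^\iota,u^0,u^\iota,\bar u)]\le\E[\varphi(Z^\iota)\,c(\omega,x^\iota,v^0,v,\bar v)]+\epsilon_N .
\]
Fix $u^0_*\in\UU$, and subtract $\varphi(Z^\iota)\,c(\omega,x^\iota,u^0_*,0,\bar u)$ from both integrands. By Assumption \ref{as:cost}(i), both are then bounded in absolute value by $C_{\varphi,t}(1+|\xi|)^2(g+|\bar u|)$, which is bounded in $L^2$. Step 5 lets us pass to the limit:
\[
\E[\varphi\,\bar c_m(x,u,\lambda)]\le\E[\varphi\,\bar c_m(x,u+t,\Phi(t))],\qquad
\E[\varphi\,\bar c_m(x,u,\lambda)]\le\E[\varphi\,\bar c_m(x,a_l,\lambda)].
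\]
As $\varphi$ is arbitrary, the inequalities in \eqref{eq:IC} and \eqref{eq:ICM} hold almost surely for each fixed $t$ and $l$. The graph of $\Phi$ lies in the separable metric space $\R^d\times\mathcal R$, so it has a countable dense subset. By continuity of $\bar c_m(x,\cdot,\cdot)$, \eqref{eq:IC} holds almost surely for all $t$ at once.

Hence, $(G,\Phi,\lambda,\Pi)$ is a menu design of cost at most $\underline V$. In part (i), setting $a=a_1$ gives a group design of slope at most $K$ with the same cost. \qed

\section{Proof of Corollary \ref{cor:noise}.}\label{app:noise}

Averaging the leader's strategy over the noise gives a strategy of the noiseless game with the same costs against all strategies of the followers. Gaussian laws with covariance $\sigma_N^2I$ and means $z,z'$ are within $|z-z'|/\sigma_N$ in total variation. So the averaged strategy has gain at most $L_N=C/\sigma_N$, and Theorem \ref{th:main} gives the three lower bounds.

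For the upper bounds, apply the strategies of Proposition \ref{pr:impl} to the noisy measurement. Their gains are at most $0$, $AN$ and $e^{AN}$ in the three cases. In each case, the gain times $\sigma_N$ tends to $0$, so the noise changes the leader's mixed action by $o(1)$ in $W_1$, uniformly. By \eqref{eq:comp} and \eqref{eq:dev}, it changes the equilibrium costs, and the costs of profitable deviations, by $o(1)$. \qed

\section{Proof of Theorem \ref{th:QG}.}\label{app:QG}

Both assumptions hold, with $h=1$ and $g=1+|\theta|$.

\medskip\noindent Parts (i) and (ii): Consider a group design of slope at most $K$. Let $\phi(t)\in[0,P]$ be the mean of $\Phi(t)$. The function $\phi$ is $G$-periodic and $K$-Lipschitz. With $e=\kappa\theta-u$, condition \eqref{eq:IC} reads
\begin{equation}\label{eq:QGIC}
\phi(t)-\phi(0)\ge2et-t^2\qquad\text{for all }t .
\end{equation}
Taking $t\in G$ shows that $u=Q_{a+G}(\kappa\theta)$ almost surely, where $a$ is independent of $\theta$. So the cost is at least $\inf_aR(a+G)$. Taking $t=e$ gives $e^2\le P$, which excludes $G=\{0\}$. If $G=\Delta\Z$ with $\Delta>0$, then $\Delta/2$ is in the support of $e$, so $\phi(t)-\phi(0)\ge t(\Delta-t)$. Letting $t\downarrow0$ gives $\Delta\le K$, and taking $t=\Delta/2$ gives $\Delta\le2\sqrt P$. This proves the lower bound on $V(K)$.

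Conversely, $\phi_\Delta$ takes values in $[0,\Delta^2/4]$, has Lipschitz constant $\Delta$, and vanishes on $\Delta\Z$. It satisfies $\phi_\Delta(t)\ge\Delta|t|-t^2$ for all $t$, so \eqref{eq:QGIC} holds whenever $|e|\le\Delta/2$. This gives a group design of cost $R(a+\Delta\Z)$. For $\Delta=0$, take $\phi=0$. The minimum is attained, since $R(a+\Delta\Z)$ is continuous on the compact set $0\le a\le\Delta\le\min(K,2\sqrt P)$.

In the profile of part (ii), the penalty is $0$ when no one deviates. A follower who shifts her action by $t$ faces exactly $\phi_\Delta(t)$. So \eqref{eq:QGIC} proves part (ii).

In a menu design, $M$ is independent of $\theta$, and \eqref{eq:ICM} gives $u=Q_M(\kappa\theta)$. Condition \eqref{eq:IC} at $t=e$ gives $\dist(\kappa\theta,M)\le\sqrt P$ for almost every $\theta$, and hence for all $\theta$. Conversely, any such $M$ is the menu of a design with $G=\R$, penalty $0$ under $\lambda$, and penalty $P$ under every $\Phi(t)$. This proves the formula for $\VM$.

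\medskip\noindent Part (iii): By part (i), $V(0)=R(\R)=(1-\kappa)^2\ge4/9>1-2/\pi$.

Take $\Delta=2\sqrt{2/\pi}<2$ and $u=Q_{\Delta/2+\Delta\Z}(\kappa\theta)$. Almost surely, $u$ has the sign of $\theta$. If $|u|>\Delta/2$, then $\kappa|\theta|\ge\Delta$, so $|u|\le\kappa|\theta|+\Delta/2\le|\theta|$. In all cases, $|u-\theta|\le\big||\theta|-\Delta/2\big|$. Hence,
\[
V(2)\le\E(|\theta|-\Delta/2)^2=1-2/\pi .
\]

It follows that $V(\infty)=R(M)$ for some $M=a+\Delta'\Z$ with $\Delta'>0$. We improve on $M$ by an envelope computation that is standard in delegation theory \cite{AM}. Put $U_M(\theta)=\max_{v\in M}(\kappa\theta v-v^2/2)$. This function is convex, with $U_M'(\theta)=\kappa Q_M(\kappa\theta)$ almost everywhere. Gaussian integration by parts gives $\E[\theta U_M']=\E[(\theta^2-1)U_M]$. Therefore,
\[
R(M)=1-2\,\E\Big[U_M(\theta)\Big(1+\frac{1-\kappa}\kappa(\theta^2-1)\Big)\Big],
\]
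and the same identity holds for every nonempty closed set.

Choose $z_0\in M$ with $z_0\ge\kappa$, and let $M'=M\cup[z_0,\infty)$. Then $U_{M'}=U_M$ when $\kappa\theta\le z_0$. For almost every $\theta$ with $\kappa\theta>z_0$, we have $U_{M'}>U_M$, and the weight in the last display is positive. So $\VM\le R(M')<R(M)=V(\infty)$. \qed

\end{document}
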